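# AnchorSign: Minimax-Optimal Federated Learning with Memoryless One-Bit Clients

Claude

*Autonomous unpublished manuscript*

## Abstract

In $z$-SignFedAvg, $n$ clients upload one noisy sign per coordinate. Tang, Wang and Chang proved that the squared gradient norm decays as $(n\tau)^{-z/(2z+1)}$ after $\tau$ gradient queries per client. Their theorem needs bounded gradients and $4z+2$ noise moments, and it reaches the exponent $1/2$ only for bounded noise. We obtain the uncompressed minimax rate with the same upload budget and with clients that still keep no state. The idea is to encode gradient differences against dyadic anchor points and to sweep the injected noise across rounds. With plain noisy signs and a server that sees only their sum, this is optimal up to logarithmic factors and a start-up cost, under bounded variance. Any noise moment of order $p>2$ gives the exponent $1/2$ with no factor $\log\tau$. With sequential signs, and in at least logarithmic dimension, we remove the logarithmic factors from the leading terms and need no bound on the local gradients. A matching lower bound determines the round complexity of one-bit protocols in high dimension.

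## 1 Introduction

A server and $n$ clients seek an approximate stationary point of
$$
f(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad x\in\mathbb R^d, \tag{1}
$$
where the $f_i$ are smooth and possibly nonconvex. We use the resource model of Tang, Wang and Chang [1]. In each of $T$ rounds, the server broadcasts a message free of charge. Every client then makes at most $E$ calls to its stochastic gradient oracle $g_i$ and uploads $d$ bits. Write $\tau=TE$. A client is *memoryless* if its upload depends only on the current broadcast, the current oracle answers and fresh randomness.

The clients of $z$-SignFedAvg [1] are memoryless and upload the sign of a local update plus noise of scale $\sigma$. For fixed $E$, Theorem 1 and Corollary 1 of [1] give the rate $O((n\tau)^{-z/(2z+1)})$. They assume that $\|\nabla f_i\|\le G$ everywhere and that the gradient noise has $4z+2$ moments.

If the noise is bounded by $Q_\infty$ in each coordinate, [1] obtains $O((n\tau)^{-1/2})$ with $\sigma>E(G+Q_\infty)$. Let $\Delta$ be the initial gap, $L_j$ the coordinatewise smoothness constants and $\gamma$ the stepsize. That bound contains the terms
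$$
\frac{2\Delta}{TE\gamma}+\frac{4\gamma\sigma^2\sum_jL_j}{En}\ \ge\ (G+Q_\infty)\sqrt{\frac{\Delta\sum_jL_j}{nT}}. \tag{2}
$$
The right side grows with $G$ and $d$, and it does not improve with $E$.

**An example with exact gradients.** Let $f_1(x)=\frac12(x-A)^2$ and $f_2(x)=\frac12(x+A)^2$, and let $\xi$ be uniform on $[-1,1]$. The message $\sigma\,\mathrm{Sign}(f_i'(x)+\sigma\xi)$ is unbiased throughout $[-A,A]$ only if $\sigma\ge2A$. Its variance at the minimizer is then at least $3A^2$, although the oracle has no noise. In contrast, the difference $f_i'(x)-f_i'(y)$ does not involve $A$. The difficulty is to use such differences without accumulating their errors.

**Main contributions.** Let $L$ be the smoothness constant, $\zeta^2$ the oracle variance and $\epsilon^2$ the target squared gradient norm. Put
$$
K=\left\lceil\frac{L\Delta}{\epsilon^2}\right\rceil,\qquad B=\frac{\zeta^2}{nE\epsilon^2}.
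$$
Uncompressed minibatch SGD takes $O(K(1+B))$ rounds.

1. **Plain signs are nearly optimal.** With the noisy sign operator of [1], memoryless clients, and only the sum of the signs available to the server, $\widetilde O(K(1+B))$ rounds suffice after a start-up phase. The hypotheses of [1, Theorem 1] give the exponent $1/2$ for every $z$ (Theorem 1 and Corollary 1).
2. **Sequential signs are optimal.** With no bound on the local gradients, even at the initial point, memoryless clients need $O(K(1+B))$ rounds once $K$ and $d$ exceed logarithmic thresholds (Theorem 2).
3. **The minimax round complexity.** In high dimension, the best protocol with one bit per coordinate takes $\Theta(K(1+B)+\log n)$ rounds (Theorems 2 and 3).

**Organization.** Section 2 constructs the sign estimators. Section 3 gives the algorithm and its guarantees, and Section 4 concludes. All proofs are in Appendix B.

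**Notations.** We write $x(j)$ for coordinate $j$ and $\|\cdot\|$ for the Euclidean norm. $\mathrm{Sign}$ acts coordinatewise, with $\mathrm{Sign}(0)=1$. Each occurrence of $\xi$ is a fresh vector with independent coordinates uniform on $[-1,1]$. The variance of a vector is the sum of its coordinate variances. Logarithms are binary unless written $\ln$. The constants $c,C$ and those in $O(\cdot)$ are universal, those in $O_p(\cdot)$ depend only on $p$, and $\widetilde O$ hides logarithms.

### 1.1 Related works

**Stochastic sign-based method.** SignSGD [2] was randomized for heterogeneous data in [3, 4], and [1] unified these operators. With signs in both directions, [5] obtains $\mathbb E\|\nabla f\|=O((d/T)^{1/4})$ for bounded stochastic gradients.

The closest algorithms to ours are MARINA [6] and that of Jiang, Li and Zhang [7], in which the server accumulates compressed gradient differences. MARINA uses occasional uncompressed rounds. The stochastic result of [7] has $\epsilon^{-3}$ dependence, but it assumes mean-square smoothness and a uniformly bounded second moment of the stochastic gradient. We assume neither, so the rates are not comparable.

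**Error feedback and control variates.** Clients with memory can compensate for compression [8, 9]. For compressors of relative variance $\chi$, SCALLION [9] takes $O((1+\chi)K(1+B))$ rounds under full participation, when its control variates start at the exact local gradients. It keeps a vector on each client throughout training. Moreover, no fixed-length code has bounded relative variance on all of $\mathbb R^d$. Theorem 2(a) needs neither client state nor an uncompressed message.

**Quantization and mean estimation.** Under bounded gradients, one could send logarithmically many digits of each coordinate over as many rounds. This loses a logarithmic factor that depends on $G$, and it abandons the plain sign operator. Theorem 1 keeps that operator, and Theorem 2 removes the factor.

Several of our tools are borrowed. Means are estimated from random thresholds in [10, 11], and Lau and Scarlett [10] show that a logarithm is unavoidable for one-bit scalar estimation under finite variance. Dithers are stratified across clients in [12]. Our sequential code combines QSGD rounding [13] with a Golomb code [14]. Our start-up uses modular aggregation [15, 16] after a random rotation [17]. Dyadic anchors come from the binary mechanism [18] and its use for private gradient estimation [19, 20].

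**Lower bounds.** The term $K(1+B)$ follows from the constructions in [21, 22] and the splitting argument of [23]. The term $\log n$ is related to converses for distributed compression of linear functions [24].

## 2 Sign operator with swept noise

Consider the following estimation problem. In each round, client $i$ draws a fresh vector $w_i$ from a fixed law with mean $\mu_i$ and variance at most $s^2$. All draws are independent. An estimate $\hat\mu$ of $\bar\mu=\frac1n\sum_i\mu_i$ has *accuracy* $\alpha$ if $\mathbb E\|\hat\mu-\bar\mu\|^2\le\alpha^2$.

**Key observation.** Partition $[-M,M]$ into cells $I_r$ with centers $c_r$ and half-widths $\sigma_r$. For a scalar $w$,
$$
\sum_r\sigma_r\,\mathbb E\,\mathrm{Sign}(w-c_r+\sigma_r\xi)=\frac12\int_{-M}^M\mathrm{Sign}(w-t)\,dt=\max\{-M,\min\{w,M\}\}. \tag{3}
$$
The sign is constant on cells that do not contain $w$. Distant cells therefore remove bias while adding little variance. This avoids the bias–variance trade-off of a single noise scale.

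**Definition 1 (Swept sign).** Spend one round on each cell. In round $r$, client $i$ uploads $b_i^r=\mathrm{Sign}(w_i-c_r\mathbf 1+\sigma_r\xi)$. The server returns
$$
\hat\mu=\sum_r\frac{\sigma_r}{n}\sum_{i=1}^nb_i^r .
$$

**Lemma 1.** Suppose $\|\mu_i\|\le R$ for all $i$, where $R>0$. Put
$$
\Gamma=1+\frac{2R}{\sqrt n\,\alpha}+\frac{12(Rs+s^2)}{n\alpha^2},\qquad \Lambda_0=\log\big(2d(1+s/\alpha)\big).
$$
For a suitable partition, the swept sign has accuracy $\alpha$ and uses $O(\Gamma\Lambda_0)$ rounds. If also $s>0$ and $\mathbb E\|w_i-\mu_i\|_p^p\le P$ for some $p>2$, then $O_p(\Lambda_0+\Gamma\log(2d+P/s^p))$ rounds suffice.

A client can also choose each comparison according to the earlier signs in the same message. We call these *sequential signs*. They need no memory between rounds.

**Lemma 2.** Let $0<\alpha\le R$ and $d\ge C\ell$, where $\ell=\log(2n+(R+s)/\alpha)$. Memoryless clients uploading $d$ sequential signs per round can reach accuracy $\alpha$ as follows.

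(a) If $\|\mu_i\|\le R$ for all $i$, then $O\big(\log(2R/\alpha)\,(1+s^2/(n\alpha^2))\big)$ rounds suffice.

(b) If only $\|\bar\mu\|\le R$ is known, then $O\big(\ell\,(1+s^2/(n\alpha^2))\big)$ rounds suffice. When $100s^2\le n\alpha^2$, this remains true if each client reuses a single draw in all rounds.

## 3 AnchorSign Algorithm

Let $E\ge2$, and let $\bar g_i(x)$ be the average of $\lfloor E/2\rfloor$ fresh oracle calls at $x$. Set
$$
s^2=\frac{6\zeta^2}{E},\qquad J=\lceil\log(2K)\rceil,\qquad \omega_k=\frac1{2J}+\frac{2^{-k/4}}{13}\quad(0\le k<J).
$$
Then $\sum_k\omega_k\le1$. An integer $t\ge1$ has *level* $k$ if $2^k$ is the largest power of two dividing it. Its *anchor* is $t'=t-2^k$.

> **Algorithm 1 (AnchorSign)**
>
> 1. **Start-up.** Using $w_i=\bar g_i(x_0)$, compute an estimate $v_0$ of $\nabla f(x_0)$ with accuracy $\epsilon$.
> 2. For $t=1,\dots,K-1$, with level $k$ and anchor $t'$:
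>    - **On Server.** Set $x_t=x_{t-1}-v_{t-1}/(2L)$ and
>    $$R_t=\big(L^2\|x_t-x_{t'}\|^2+4^k\epsilon^2\big)^{1/2},\qquad \alpha_t=2^{-k}\omega_kR_t .$$
>    Run an estimator from Section 2 with parameters $(R_t,s,\alpha_t)$. In each of its rounds, broadcast $x_t$, $x_{t'}$ and the parameters of that round.
>    - **On Clients.** In each of these rounds, encode a fresh $w_i=\bar g_i(x_t)-\bar g_i(x_{t'})$.
>    - **On Server.** Set $v_t=v_{t'}+\hat\mu$.
> 3. Return $\hat x$, drawn uniformly from $x_0,\dots,x_{K-1}$.

Long differences are large and must be encoded precisely, but level $k$ occurs only once in $2^{k+1}$ steps. The oracle calls form two minibatches rather than a local trajectory. Theorem 3 shows that local trajectories cannot improve the term $K(1+B)$.

**Assumption 1.** The following hold with known constants.

- A.1 Oracle calls use independent randomness, and the law of $g_i(x)$ depends only on $i$ and $x$. Its mean is $\nabla f_i(x)$ and its variance is at most $\zeta^2$.
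- A.2 Each $\nabla f_i$ is $L$-Lipschitz.
- A.3 $f(x_0)-\inf f\le\Delta$, where $\Delta>0$.

These correspond to A.1–A.3 of [1], whose proof uses A.2 in this form with $L=\max_jL_j$. We drop its bounded-gradient assumption A.4.

### 3.1 Case 1: plain signs

Here every estimate uses the swept sign. The following assumption is optional. The paper [1] imposes it with $p=4z+2$.

**Assumption 2.** For some $p>2$, we have $\mathbb E\|g_i(x)-\nabla f_i(x)\|_p^p\le Q$ for all $i$ and $x$.

**Theorem 1.** Suppose Assumption 1 holds, $E\ge2$, and a bound $G_0>0$ on $\max_i\|\nabla f_i(x_0)\|$ is known. Put $\Lambda=\log(2dK(1+\zeta/\epsilon))$ and
$$
W=\underbrace{K(1+B)}_{\text{(a) uncompressed cost}}+\underbrace{\frac{KJ^6}{n}}_{\text{(b) long differences}}+\underbrace{\frac{G_0(1+\sqrt B)}{\sqrt n\,\epsilon}}_{\text{(c) start-up}} .
$$
Algorithm 1 with swept signs gives $\mathbb E\|\nabla f(\hat x)\|^2\le8\epsilon^2$ in $O(\Lambda W)$ rounds. If Assumption 2 holds and $\zeta>0$, then
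$$
O_p(\Lambda K+\Lambda_pW)\ \text{ rounds suffice, where }\ \Lambda_p=\log\big(2d+EQ^{2/p}/\zeta^2\big).
$$

The dimension enters only through logarithms. Heterogeneity enters only through (c), which is paid once.

**Corollary 1.** In the setting of Theorem 1, let $\zeta>0$. For all sufficiently large $T$, a suitable $\epsilon$ gives, within $T$ rounds,
$$
\mathbb E\|\nabla f(\hat x)\|^2=
\begin{cases}
O\Big(\sqrt{L\Delta\zeta^2\log(2dn\tau)/(n\tau)}\Big)&\text{under Assumption 1},\\[4pt]
O_p\Big(\sqrt{L\Delta\zeta^2\Lambda_p/(n\tau)}\Big)&\text{under Assumptions 1 and 2}.
\end{cases}
$$

**Relationship to [1].** The hypotheses of [1, Theorem 1] imply those of the second bound. Thus its exponent $z/(2z+1)$ becomes $1/2$ for every $z$. The clients remain memoryless, and the server still needs only the sum of their signs.

**Remark 1 (One query per round).** If $E=1$ and $\|\nabla f_i\|\le G$ everywhere, estimate each $\nabla f(x_t)$ directly by Lemma 1 with $(R,s,\alpha)=(G,\zeta,\epsilon)$. Summing (7) below gives $\mathbb E\|\nabla f(\hat x)\|^2\le5\epsilon^2$. Under Assumption 2 the leading cost is $O_p(\Lambda_pK(G\zeta+\zeta^2)/(n\epsilon^2))$, so the exponent is again $1/2$.

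### 3.2 Case 2: sequential signs

We now use Lemma 2(b) for the start-up and Lemma 2(a) afterwards.

**Theorem 2.** Suppose Assumption 1 holds, $E\ge2$, and $d\ge C\log(2nK(1+B))$.

(a) With memoryless clients, Algorithm 1 gives $\mathbb E\|\nabla f(\hat x)\|^2\le8\epsilon^2$ in
$$
O\Big(\big(K+\log(2n(1+B))\big)(1+B)\Big)\ \text{ rounds}.
$$

(b) If each client may store one vector during the start-up, then $O(K(1+B)+\log n)$ rounds suffice.

Clients with memory can merge pairs of rounds, so they also attain the bound in (b) when $E=1$.

**Achieving linear speedup.** Suppose $K\ge\log(2n)$ and $\zeta^2\ge2n\epsilon^2$, and take $E=\lceil\zeta^2/(n\epsilon^2)\rceil$. Part (a) gives both $T=O(L\Delta/\epsilon^2)$ and $n\tau=O(L\Delta\zeta^2/\epsilon^4)$ for $\epsilon^2\le L\Delta$. For fixed $L,\Delta,\zeta$, the rate $(n\tau)^{-1/2}$ thus takes $O((n\tau)^{1/2})$ rounds. The condition on $E$ in [1, Theorem 2] requires at least $(n\tau)^{3/4}$.

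**Theorem 3.** Let $n\ge2$ and $\epsilon^2\le cL\Delta$. Consider any randomized $T$-round protocol, with unrestricted memory, that guarantees $\mathbb E\|\nabla f(\hat x)\|^2\le\epsilon^2$ under Assumption 1.

(a) If $d$ is sufficiently large in terms of the other parameters, then $T\ge cK(1+B)$, even with unlimited uploads.

(b) In every dimension, uploads of $d$ bits force $T\ge\frac14\log n-1$.

After rescaling $\epsilon$, Theorems 2 and 3 show that the minimax number of rounds in high dimension is
$$
\Theta\left(\frac{L\Delta}{\epsilon^2}+\frac{L\Delta\zeta^2}{nE\epsilon^4}+\log n\right).
$$
For $E\ge2$, memoryless clients attain it whenever $B\le1$ or $K\ge\log(2n(1+B))$.

### 3.3 Comparison of Case 1 and Case 2

| Case | Server reads | Gradient bound | Dimension | Factor on $K(1+B)$ |
|---|---|---|---|---|
| 1 | sum of the signs | at $x_0$ only | any | polylogarithmic |
| 2 | each message | none | at least logarithmic | constant |

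In neither case does the server keep per-client state.

## 4 Conclusion

Memoryless clients that upload one bit per coordinate can match uncompressed nonconvex federated learning under smoothness and bounded variance. Like the theory in [1], our results assume full participation and an uncompressed downlink. We do not know whether the logarithms in Theorem 1 are sharp. Nor do we know whether start-up memory is needed for optimality when $B>1$ and $K<\log(2n(1+B))$. We have not evaluated the method experimentally.

# Appendix

## A Comparison with existing methods

The table lists the rounds that each analysis needs to certify a squared gradient norm of $O(\epsilon^2)$. The second row shows only the dependence on $n$ and $\epsilon$. The third follows from (2) with all $L_j=L$.

| Method | Rounds | Upload | Client state | Extra requirement |
|---|---|---|---|---|
| Minibatch SGD | $K(1+B)$ | $d$ reals | no | none |
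| $z$-SignFedAvg [1] | $\epsilon^{-4-2/z}/n$ | $d$ bits | no | bounded gradients, $4z+2$ moments |
| $\infty$-SignFedAvg [1] | at least $dL\Delta(G+Q_\infty)^2/(n\epsilon^4)$ | $d$ bits | no | bounded gradients and noise |
| SCALLION [9] | $(1+\chi)K(1+B)$ | compressed vector | yes | exact initialization for this bound |
| Theorem 1 | $\Lambda W$ | $d$ bits | no | gradient bound at $x_0$ |
| Theorem 2(a) | $(K+\log(2n(1+B)))(1+B)$ | $d$ bits | no | $d$ at least logarithmic |

## B Proofs

We repeatedly use $(u-h)_+\le u^2/(4h)$ for $h>0$. We also use the following fact about dithered rounding. Rounding $u+\delta\xi/2$ to the nearest point of a grid of spacing $\delta$ gives mean $u$ and variance at most $\delta^2/4$.

### B.1 Proof of Lemma 1

Put $\beta=1/\Gamma$ and $a=(R+s)/\sqrt d$. Define
$$
t_0=0,\qquad t_{r+1}=t_r+\min\{1,\beta\phi(t_r)\}(a+t_r).
$$
Stop at the first $t_N=M\ge R+s^2/\alpha$, and use the breakpoints $\pm t_r$. For the first claim take $\phi\equiv1$. For the second take
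$$
\phi(t)=\max\{1,(t/M_0)^{p-2}\},\qquad M_0=\max\big\{2(R+s),\,(2^pP/s^2)^{1/(p-2)}\big\}.
$$
In both cases $\phi$ is nondecreasing, so
$$
2\sigma_r\le\beta\,\phi(|t|)(a+|t|)\qquad\text{for all }t\in I_r. \tag{4}
$$
Fix a client and a coordinate, and write $w$ and $\mu$ for the corresponding scalars.

*Bias.* If $s=0$, there is no bias. Otherwise (3) bounds it by
$$
\mathbb E(|w|-M)_+\le\mathbb E\big(|w-\mu|-s^2/\alpha\big)_+\le\frac{\alpha\,\mathbb E|w-\mu|^2}{4s^2}.
$$
Summing over coordinates and averaging over clients gives $\|\mathbb E\hat\mu-\bar\mu\|\le\alpha/4$.

*Variance.* At most one cell contains $\mu$ in its interior. Since $\phi(|\mu|)=1$, it contributes at most $\sigma_r^2\le\beta^2(a+|\mu|)^2/4$.

In any other cell, the uploaded sign equals a fixed value unless the uniform threshold lies in the segment $[\mu,w]$ joining $\mu$ and $w$. Its contribution is therefore at most $4\sigma_r^2$ times the probability of this event, that is, $2\sigma_r\mathbb E|I_r\cap[\mu,w]|$. By (4), these contributions sum to at most
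$$
\beta\,\mathbb E\int_{[\mu,w]}\phi(|t|)(a+|t|)\,dt\le\beta\left[(a+|\mu|)\mathbb E|w-\mu|+\tfrac12\mathbb E|w-\mu|^2+\frac{2^p\,\mathbb E|w-\mu|^p}{M_0^{p-2}}\right].
$$
The last term occurs only for the second choice of $\phi$. It covers the points $t\in[\mu,w]$ with $|t|>M_0$, which satisfy $a\le|t|\le2|w-\mu|$.

The vector with entries $a+|\mu_i(j)|$ has norm at most $2R+s$. Sum over coordinates and use Cauchy–Schwarz, independence and $\beta\le1$:
$$
n\operatorname{Var}\hat\mu\le\tfrac14\beta^2(2R+s)^2+\beta\big[(2R+s)s+\tfrac32s^2\big]\le\beta^2R^2+3\beta(Rs+s^2)\le\tfrac12n\alpha^2 .
$$
Together with the bias bound, this gives accuracy $\alpha$.

*Number of rounds.* There are $2N$ cells. If $\phi\equiv1$, then $a+t_r=a(1+\beta)^r$. Since $(R+s^2/\alpha)/a\le\sqrt d(1+s/\alpha)$, we get $N=O(\Gamma\Lambda_0)$.

For the second choice, the number of breakpoints in $[0,M_0)$ is
$$
O(\Gamma\log(2+M_0/a))=O_p(\Gamma\log(2d+P/s^p)).
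$$
For $l\ge0$, the interval $[2^lM_0,2^{l+1}M_0)$ contains at most $1+\Gamma2^{-l(p-2)}$ breakpoints. Only $O(\Lambda_0)$ such intervals begin below $R+s^2/\alpha$. Summing over $l$ finishes the proof. ∎

### B.2 Proof of Lemma 2

**(a)** Let $q$ be the least positive integer with $20(q+4)4^{-q}\le\alpha^2/R^2$. Then $q=O(\log(2R/\alpha))$, and $m=\lfloor d/(2q+8)\rfloor\ge1$ by the assumption on $d$. Divide the coordinates into at most $4(q+4)$ blocks of size at most $m$. A *pass* spends one round on each block.

In each round, the client projects its fresh draw $w$ onto the centered ball of radius $R+s^2/\alpha$, obtaining $u$. Let $h\ge0$ be the least integer with $\rho:=2^hR\ge\|u\|$. Since $h\le\lceil\log(1+s^2/\alpha^2)\rceil$, bisection identifies $h$ with at most $d/2$ signs.

Put $\delta=2^{-q}\rho/\sqrt m$ and $y=u+\delta\xi/2$. For each coordinate $j$ in the block, the client sends:

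1. the sign of $y(j)$;
2. the signs of $|y(j)|-l\rho/\sqrt m$ for $l=1,2,\dots$, up to the first negative one;
3. $q$ bisection signs, which locate $y(j)$ in a cell of length $\delta$.

By Cauchy–Schwarz, the block uses at most
$$
m(q+2)+\frac{\sqrt m}{\rho}\sum_{j\in\text{block}}|y(j)|\le m(q+4)\le d/2
$$
signs. The message is padded to length $d$. The server decodes each coordinate as the midpoint of its cell, which is a dithered rounding of $u(j)$.

One pass therefore gives a vector with mean $\mathbb Eu$. Its bias is at most $\mathbb E(\|w-\mu_i\|-s^2/\alpha)_+\le\alpha/4$. Projection gives $\operatorname{Var}u\le s^2$. Also $\mathbb E\rho^2\le R^2+4\mathbb E\|w\|^2\le5(R^2+s^2)$. Hence the variance of the decoded vector is at most
$$
s^2+5(q+4)4^{-q}(R^2+s^2)\le\tfrac54s^2+\tfrac14\alpha^2 .
$$
Average over the clients and over $\max\{1,\lceil3s^2/(n\alpha^2)\rceil\}$ passes. The mean squared error is at most $(\frac5{12}+\frac14+\frac1{16})\alpha^2\le\alpha^2$.

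**(b)** Put
$$
V=R^2+s^2+\alpha^2,\quad q=\left\lceil\log\frac{400nV}{\alpha^2}\right\rceil,\quad \delta=\frac{\alpha}{8\sqrt d},\quad M=\frac{2^{q-1}\delta}{n}\ge\frac{25V}{\alpha\sqrt d}.
$$
Then $q=O(\ell)$ and $q\le d$. The server draws one uniformly random orthogonal matrix $U$ and includes it in each broadcast.

For coordinate $j$, client $i$ rounds $(Uw_i)(j)/\delta+\xi(j)/2$ to the nearest integer $m_i$. It sends $m_i\bmod2^q$ by $q$ bisection signs. A pass through all coordinates takes at most $2q$ rounds. The server learns $v=\frac\delta n\sum_im_i$ modulo $2M$ and takes the representative $\hat v\in[-M,M)$. It averages $N=\max\{1,\lceil100s^2/(n\alpha^2)\rceil\}$ passes and applies $U^\top$.

Condition on $U$. Let $\theta_j=(U\bar\mu)(j)$ and $\nu_j^2$ be the mean and variance of $v$. We have $|\hat v-v|\le2|v|\mathbf 1\{|v|\ge M\}$. Considering $|\theta_j|\le M/2$ and $|\theta_j|>M/2$ separately gives
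$$
|v|\mathbf 1\{|v|\ge M\}\le\min\big\{v^2/M,\ 2|v-\theta_j|+2\theta_j^2/M\big\}.
$$
Thus $\hat v$ has bias at most $2(\theta_j^2+\nu_j^2)/M$, and $\mathbb E(\hat v-\theta_j)^2\le50\nu_j^2+32\theta_j^4/M^2$. The average of $N$ passes has mean squared error at most
$$
\frac{50\nu_j^2}{N}+\frac{36(\theta_j^2+\nu_j^2)^2}{M^2}. \tag{5}
$$

Since $\sum_j\nu_j^2\le s^2/n+\alpha^2/256$, the first terms of (5) sum to at most $0.7\alpha^2$.

For the second terms, put $\bar w=\frac1n\sum_iw_i$ and $H=\mathbb E\bar w\bar w^\top+\delta^2I/4$. Then $\operatorname{tr}H\le V$ and $\theta_j^2+\nu_j^2\le u_j^\top Hu_j$, where $u_j$ is row $j$ of $U$. For a uniform unit vector,
$$
\mathbb E(u_j^\top Hu_j)^2=\frac{(\operatorname{tr}H)^2+2\operatorname{tr}(H^2)}{d(d+2)}\le\frac{3V^2}{d^2}.
$$
The second terms therefore sum, in expectation, to at most $108V^2/(dM^2)\le\alpha^2/4$.

The argument uses no independence between coordinates. So when $N=1$, one draw per client may serve for all rounds. ∎

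### B.3 Proof of Theorem 1

The following lemma serves both cases.

**Lemma 3.** Suppose $v_0$ has accuracy $\epsilon$ and the estimate at step $t$ has accuracy $\alpha_t$ conditionally on the past. Then Algorithm 1 satisfies $\mathbb E\|\nabla f(\hat x)\|^2\le8\epsilon^2$.

Conditionally on the past, the vectors $w_i$ at step $t$ have means of norm at most $R_t$ and variance at most $2\zeta^2/\lfloor E/2\rfloor\le s^2$. At the start-up take $R=G_0$. Lemmas 1 and 3 then give the stated accuracy.

It remains to count rounds. At most $K2^{-k}$ steps have level $k$. At each of them, on every sample path,
$$
\frac{R_t}{\alpha_t}=\frac{2^k}{\omega_k},\qquad \frac{s}{\sqrt n\,\alpha_t}\le\frac{\sqrt{6B}}{\omega_k},\qquad \frac1{\omega_k}\le\min\{2J,\ 13\cdot2^{k/4}\}. \tag{6}
$$
Hence the factors $\Gamma$ of Lemma 1, summed over $t\ge1$, are at most
$$
CK\sum_{k<J}\left(2^{-k}+\frac1{\omega_k\sqrt n}+\frac{\sqrt B}{\omega_k^2\sqrt n}+\frac{2^{-k}B}{\omega_k^2}\right)=O\left(K\Big(1+\frac{J^2}{\sqrt n}+J^3\sqrt{\frac Bn}+B\Big)\right).
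$$
By the AM–GM inequality, this is $O(K(1+B+J^6/n))$. The start-up has $\Gamma=O(1+B+G_0(1+\sqrt B)/(\sqrt n\epsilon))$, so the total is $O(W)$. Every call has $\Lambda_0=O(\Lambda)$, which proves the first bound.

Under Assumption 2, Minkowski's inequality allows $P=2^pQ$ in every call. Then $\log(2d+P/s^p)=O_p(\Lambda_p)$, which proves the second bound. ∎

*Proof of Lemma 3.* Let $e_0=v_0-\nabla f(x_0)$, and let $e_u$ be the estimation error at step $u\ge1$. All second moments below are finite, by induction on the step.

Let $\mathcal P(t)$ consist of the nonzero terms of $t,t',(t')',\dots$. Telescoping gives
$$
v_t-\nabla f(x_t)=e_0+\sum_{u\in\mathcal P(t)}e_u .
$$
The levels $k(u)$ along $\mathcal P(t)$ are distinct. Since $\sum_k\omega_k\le1$, Cauchy–Schwarz gives
$$
\mathbb E\|v_t-\nabla f(x_t)\|^2\le2\epsilon^2+2\sum_{u\in\mathcal P(t)}\frac{\mathbb E\|e_u\|^2}{\omega_{k(u)}} .
$$
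If $u$ has level $k$, then $L(x_{u'}-x_u)=\frac12\sum_{r=u'}^{u-1}v_r$ is a sum of $2^k$ terms. Therefore
$$
\frac{\mathbb E\|e_u\|^2}{\omega_k}\le\omega_k4^{-k}\,\mathbb ER_u^2\le\omega_k\Big(\epsilon^2+\frac{2^{-k}}4\sum_{r=u'}^{u-1}\mathbb E\|v_r\|^2\Big).
$$
Such a $u$ lies in $\mathcal P(t)$ only for $u\le t<u+2^k$. Moreover, the intervals $[u',u)$ of a given level are disjoint. Summing over $t<K$ yields
$$
\sum_{t<K}\mathbb E\|v_t-\nabla f(x_t)\|^2\le4K\epsilon^2+\frac12\sum_{t<K}\mathbb E\|v_t\|^2 .
$$
Define $x_K$ by the same update rule. Smoothness gives
$$
4L\big(f(x_{t+1})-f(x_t)\big)\le-\|\nabla f(x_t)\|^2-\tfrac12\|v_t\|^2+\|v_t-\nabla f(x_t)\|^2. \tag{7}
$$
After summation and taking expectations, the terms in $\|v_t\|^2$ cancel. We obtain
$$
\sum_{t<K}\mathbb E\|\nabla f(x_t)\|^2\le4L\Delta+4K\epsilon^2\le8K\epsilon^2. \qquad ∎
$$

*Proof of Corollary 1.* Fix all parameters except $\epsilon$, and let $\epsilon\to0$. Then $KB\sim L\Delta\zeta^2/(nE\epsilon^4)$. The other terms of $W$, and $\Lambda K$, are $o(\epsilon^{-4})$.

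Take $\epsilon^4$ to be a sufficiently large constant multiple of $L\Delta\zeta^2\log(2dn\tau)/(n\tau)$ in the first case, and of $L\Delta\zeta^2\Lambda_p/(n\tau)$ in the second. For large $T$ we have $\Lambda=O(\log(2dn\tau))$, so Theorem 1 uses at most $T$ rounds. ∎

### B.4 Proof of Theorem 2

By (6), we have $\alpha_t\le R_t$, and the assumption on $d$ implies the dimension condition of Lemma 2. A step of level $k$ costs $O((k+1)2^{k/2}(1+B))$ rounds by Lemma 2(a). All steps $t\ge1$ together cost
$$
O\Big(K(1+B)\sum_{k\ge0}(k+1)2^{-k/2}\Big)=O(K(1+B)).
$$

Conditions A.2 and A.3 imply $\|\nabla f(x_0)\|^2\le2L\Delta\le2K\epsilon^2$. Apply Lemma 2(b) with $R=\sqrt{2K}\epsilon$ and $\alpha=\epsilon$. The start-up costs $O(\log(2nK(1+B))(1+B))$ rounds. Since $\log K\le K$, Lemma 3 proves (a).

For (b), each client first averages $\bar g_i(x_0)$ over $\max\{1,\lceil600B\rceil\}$ rounds. The stored average has variance at most $n\epsilon^2/100$. The single-draw form of Lemma 2(b) then completes the start-up in $O(\log(2nK))$ rounds. ∎

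### B.5 Proof of Theorem 3(a)

Take $x_0=0$.

*The term $KB$.* We use Theorem 3 of [22]. For $\epsilon^2\le cL\Delta$ and sufficiently large dimension, it states that every randomized algorithm needs $\Omega(L\Delta\zeta^2/\epsilon^4)$ oracle calls to guarantee $\mathbb E\|\nabla f\|\le\epsilon$ for one function satisfying Assumption 1.

Give all clients the same function and oracle. A single machine can simulate the protocol and query its output with $nET+1\le2nET$ calls. Hence $T=\Omega(KB)$.

*The term $K$.* We use the chain $F=\sum_{k=1}^DF_k$ of [21], where
$$
F_1(y)=-\Psi(1)\Phi(y(1)),\qquad F_k(y)=\Psi(-y(k-1))\Phi(-y(k))-\Psi(y(k-1))\Phi(y(k)).
$$
Here $\Phi(t)=\sqrt e\int_{-\infty}^te^{-u^2/2}du$. The function $\Psi(t)$ equals $\exp(1-(2t-1)^{-2})$ for $t>1/2$ and vanishes otherwise. Both functions and their first two derivatives are bounded. By [22, Lemma 2]:

- $F(0)-\inf F\le12D$ and $\|\nabla F\|\le23\sqrt D$;
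- if $|y(D)|\le1$, then some $j$ has $|y(j)|\le1$ and $|\partial_jF(y)|\ge1$.

Let $U=[u_1,\dots,u_D]$ have uniformly random orthonormal columns. Following [21], put $R=230\sqrt D$ and
$$
\kappa(x)=\sqrt{1+\|x\|^2/R^2},\quad \varphi(x)=\frac x{\kappa(x)},\quad y=U^\top\varphi(x),\quad \hat F(x)=F(y)+\frac{\|x\|^2}{10}.
$$
We have $\|\varphi\|\le R$, and the Jacobian of $\varphi$ is $(I-\varphi\varphi^\top/R^2)/\kappa$.

We claim that $|y(D)|\le1$ implies $\|\nabla\hat F(x)\|>1/2$. If $\|x\|\le R/2$, the index $j$ above gives
$$
|\langle u_j,\nabla\hat F(x)\rangle|\ge\frac2{\sqrt5}-\frac1{20}-\frac{\sqrt5}{10}>\frac12 .
$$
Otherwise $\|\nabla\hat F(x)\|\ge(1-2/\sqrt5)R/10>1/2$.

Divide the clients into two groups whose sizes differ by at most one. Give the odd terms $F_k$ to one group and the even terms to the other. Multiply these terms by $n/(\text{group size})\le3$, and give every client $\|x\|^2/10$. The resulting functions $\hat F_i$ average to $\hat F$.

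Terms of equal parity involve disjoint coordinates, so their sum has gradient $O(\sqrt D)$ and Hessian $O(1)$. The Jacobian of $\varphi$ has norm at most $1$ and is $O(1/R)$-Lipschitz. Thus each $\nabla\hat F_i$ is $C_1$-Lipschitz for a universal $C_1$. Set
$$
f_i(x)=\frac{16C_1\epsilon^2}{L}\hat F_i\Big(\frac{Lx}{4C_1\epsilon}\Big),\qquad D=\Big\lfloor\frac{L\Delta}{192C_1\epsilon^2}\Big\rfloor .
$$
With exact gradients, Assumption 1 holds. Also $\nabla f$ equals $4\epsilon\nabla\hat F$ at the rescaled point.

Suppose $T<D$. Consider a modified run in which the oracles omit all $F_k$ with $k>t$ during round $t$. Take a query in round $t$ by a client that owns an omitted term $F_k$. Earlier rounds involve only $u_1,\dots,u_{t-1}$, and this client's retained terms have indices at most $k-2$. So the query depends on $U$ only through $u_1,\dots,u_{k-2}$. By Chebyshev's inequality, it has $|y(k-1)|\ge1/2$ with probability at most $4R^2/(d-D)$. The same bound holds for the event $|y(D)|\ge1/2$ at the output.

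There are at most $nED^2+1$ such events. For large $d$, with probability at least $1/2$ none occurs. Every omitted term then vanishes near the corresponding query, so the true and modified runs coincide, and $\|\nabla f(\hat x)\|>2\epsilon$. This contradicts the guarantee. Hence $T\ge D=\Omega(K)$. ∎

### B.6 Proof of Theorem 3(b)

We may assume $n\ge4$. Write $\operatorname{mmse}(X\mid Z)=\mathbb E\|X-\mathbb E[X\mid Z]\|^2$.

**Lemma 4.** Let $X_1,\dots,X_n\in\mathbb R^d$ have joint density proportional to
$$
\exp\Big(-\tfrac12\sum_i\|X_i\|^2-\tfrac12\|S\|^2\Big),\qquad S=\sum_iX_i .
$$
Client $i$ holds $X_i$. Let $\Pi$ be the transcript of all uploads in a deterministic $T$-round protocol with $d$-bit uploads. If $\operatorname{mmse}(S\mid\Pi)\le d/15$, then $T\ge\frac14\log n-1$.

To apply the lemma, put $b_i=n\epsilon\sqrt{30/d}\,X_i$ and $f_i(x)=\frac L2\|x\|^2+\langle b_i,x\rangle$, with exact gradients and $x_0=0$. The average $\bar b$ is a centered Gaussian vector. Since $S\sim\mathcal N(0,\frac n{n+1}I)$, we have $\mathbb E\|\bar b\|^2\le30\epsilon^2$. Assumption 1 holds whenever $\|\bar b\|^2\le2L\Delta$.

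Let $\hat b$ be the projection of $-L\hat x$ onto the centered ball of radius $\sqrt{2L\Delta}$. If $\bar b$ lies in this ball, then $\|\hat b-\bar b\|\le\|\nabla f(\hat x)\|$. Otherwise $\|\hat b-\bar b\|\le2\|\bar b\|$. For $L\Delta\ge5400\epsilon^2$, it follows that
$$
\mathbb E\|\hat b-\bar b\|^2\le\epsilon^2+\frac{4\,\mathbb E\|\bar b\|^4}{2L\Delta}\le\epsilon^2+\frac{6(30\epsilon^2)^2}{L\Delta}\le2\epsilon^2 .
$$
Fix the protocol's randomness so that this bound still holds. Rescaling gives $\operatorname{mmse}(S\mid\Pi)\le d/15$, and Lemma 4 applies. ∎

*Proof of Lemma 4.* For an independent standard Gaussian vector $Z$, define the nonincreasing functions
$$
m_i(\lambda)=\operatorname{mmse}\big(X_i\mid\Pi,S,\sqrt\lambda X_i+Z\big).
$$

*Step 1: make the inputs conditionally independent.* Fix a set $A$ of $r\ge2$ clients. Draw independent $N_i\sim\mathcal N(0,I/r)$ for $i\in A$, and let $\bar N$ be their average. Put
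$$
Y_i=X_i-S/r+N_i-\bar N,\qquad \mathcal G=\big((Y_i)_{i\in A},(X_i)_{i\notin A}\big).
$$
Given the inputs outside $A$, observing $(Y_i)$ is equivalent to observing the vectors $X_i+N_i$ minus their average. The likelihood is therefore proportional to
$$
\exp\Big(-\frac r2\sum_{i\in A}\|X_i-Y_i-S/r\|^2\Big)=\exp\Big(-\frac r2\sum_{i\in A}\|X_i-Y_i\|^2+\frac12\|S\|^2\Big),
$$
where we used $\sum_{i\in A}(X_i-Y_i)=S$. The last term cancels the coupling in the prior.

Each upload is determined by its sender's input and the earlier uploads. So the event $\Pi=\pi$ is a product set $\prod_iD_i(\pi)$. Given $\mathcal G$ and $\Pi$, the inputs in $A$ are thus independent, with densities proportional to
$$
\mathbf 1\{x\in D_i(\Pi)\}\exp\big(-\tfrac12\|x\|^2-\tfrac r2\|x-Y_i\|^2\big).
$$
The conditional mean of $X_i$ is a function of $(\Pi,Y_i)$, hence of $(\Pi,S,X_i+N_i-\bar N)$. The noise $N_i-\bar N$ is independent of the inputs and has covariance $(r-1)I/r^2$. Since $r^2/(r-1)\le r+2$,
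$$
\frac d{15}\ge\operatorname{mmse}(S\mid\Pi,\mathcal G)=\sum_{i\in A}\operatorname{mmse}(X_i\mid\Pi,\mathcal G)\ge\sum_{i\in A}m_i(r+2).
$$
For $\lambda\in[4,n]$, take $r=\lfloor\lambda\rfloor-2\ge2\lambda/5$ and average over $A$. This gives
$$
\frac1n\sum_im_i(\lambda)\le\frac d{6\lambda}. \tag{8}
$$

*Step 2: integrate over scales.* Measure information in nats. The I-MMSE identity [25] states that, for square-integrable $X$,
$$
I(X;\sqrt tX+Z)=\frac12\int_0^t\operatorname{mmse}(X\mid\sqrt\lambda X+Z)\,d\lambda .
$$
Apply it conditionally on $S$ and on $(S,\Pi)$, with $O_i=\sqrt nX_i+Z$. Given $S$, the vector $X_i$ is Gaussian with covariance $(1-1/n)I$. Data processing and the chain rule give
$$
\begin{aligned}
I(X_i;\Pi\mid S)&\ge I(O_i;\Pi\mid S)=I(X_i;O_i\mid S)-I(X_i;O_i\mid S,\Pi)\\
&=\frac12\int_0^n\Big(\frac d{\lambda+n/(n-1)}-m_i(\lambda)\Big)d\lambda .
\end{aligned}
$$
The integrand is nonnegative, and its first term is at least $2d/(3\lambda)$ for $\lambda\ge4$. By (8),
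$$
\frac1n\sum_iI(X_i;\Pi\mid S)\ge\frac d4\ln\frac n4 .
$$

*Step 3: count bits.* Now let $A$ consist of the $n-1$ clients with the largest values of $I(X_i;\Pi\mid S)$. Given $S$, each coordinate of $X_A=(X_i)_{i\in A}$ has covariance $I_{n-1}-\mathbf 1\mathbf 1^\top/n$. This matrix has determinant $1/n$ and diagonal entries below $1$. Subadditivity of differential entropy $h$ gives
$$
\sum_{i\in A}I(X_i;\Pi\mid S)\le I(X_A;\Pi\mid S)+\sum_{i\in A}h(X_i\mid S)-h(X_A\mid S)\le ndT\ln2+\frac d2\ln n .
$$
Combining this with Step 2, we conclude that
$$
T\ge\frac{n-1}{4n}\log\frac n4-\frac{\log n}{2n}\ge\frac14\log n-1. \qquad ∎
$$
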